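# How Much Mixing Does Supervised Transfer Need? Tight Checkpoint Bounds for the Joint-Training Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised transfer learning, training on the source and target samples together can be far more accurate than using the better of the two. If the source leaves only $r$ of $d$ directions undetermined, the target risk of linear regression falls from $d/n_Q$ to $r/n_Q$. Procedures such as mixed-sample SGD visit the two samples in alternation and carry only a small state between them. We determine how much information must be carried.

Under Gaussian covariate shift with target tail condition number $\kappa$, logarithmically many alternations and $\tilde O(d+\min\{\kappa r^2,rd\})$ bits of checkpoints suffice for the joint rate. Any learner with polynomially fewer bits must alternate polynomially often or lose a polynomial factor in risk, whatever its computational power. For a large enough polynomial $\kappa$ the loss is total: with $K$ alternations and $M$ bits, no learner improves on the target-only rate while $KM\ll rd$.

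## 1 Introduction

In supervised transfer learning (STL), a learner holds labeled samples from a source $P$ and a target $Q$ and is judged on $Q$. Deng and Kpotufe [DK25] asked how far the statistical guarantees of STL can be met by cheap procedures. Their Mixed-Sample SGD stores a few parameter vectors and switches back and forth between the samples. It attains the better of the source-only and target-only rates.

That benchmark can be met with a single switch, by testing the source estimator against the target data (Section 4). The statistical reason to keep switching is that the samples may complement each other. Suppose a large source sample covers all but $r$ directions of $\mathbb R^d$. The source alone may then predict poorly, the target alone gives risk $d/n_Q$, and joint training gives $r/n_Q$. We ask what this last rate costs.

We allow a learner $K$ alternations between the samples, with unlimited computation on whichever sample it is visiting. Information passes between visits through checkpoints of $M$ bits in total. Fine-tuning, biased regularization, replay buffers and mixed-sample SGD are all of this form. Let $\kappa$ be the tail condition number of the target covariance (Definition 1). We show that the critical checkpoint size is

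$$M^\star \doteq d+\min\{\kappa r^2,\ rd\}.$$

- With $\tilde O(M^\star)$ bits, a polynomial-time procedure reaches risk $O(r/n_Q)$ in logarithmically many alternations.
- With polynomially fewer bits, every learner needs polynomially many alternations to come close to this risk.
- When $\kappa\ge d^3$, a learner whose checkpoints are the size of one model must alternate $\tilde\Omega(\sqrt r)$ times to improve on $d/n_Q$ by more than a constant factor.

For example, take target eigenvalues $(d/i)^{3/4}$ and $r=d^{1/5}$. Describing the uncovered directions takes $d^{6/5}$ numbers, and the standard bounds for accelerated gradient methods give polynomially many alternations. Yet $M^\star\asymp d$, so polylogarithmically many model-sized checkpoints are enough.

The main difficulty is the lower bound. In our hard problems the target covariance has many heavy directions. The source has determined most of them, but a learner looking at the target cannot tell which. The two geometries are therefore strongly dependent, which obstructs the usual communication arguments. We observe that the label noise has its component in these determined directions along a single line, so all the others can be revealed for free. What remains is a pair of subspaces that are independent given one hidden vector. We bound the information on this vector using a sharp inequality of integral geometry. Because its constant is exactly one, the errors of successive alternations add rather than multiply.

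**Further Background.** Hanneke and Kpotufe [HK24] show that, for convex problems, guarantees stated through their moduli of transfer cannot improve on the better single sample. The rate $r/n_Q$ uses covariance structure that these moduli do not record; see [ZBGS22] for minimax rates of this kind. Experiments with language models report gains from mixing pretraining and fine-tuning data [KL26, B+26].

Closest to our question, Li, Wu and Braverman [LWB25] study the memory needed to match joint training in two-task regression. They treat one pass, commuting covariances and quadratic regularizers. Arjevani and Shamir [AS15] prove multi-round lower bounds on optimization error under a span assumption, and a one-round bound without it. They ask for assumption-free multi-round bounds. Theorem 2 is such a bound, and it concerns statistical risk on i.i.d. data. Chen, Papadimitriou and Peng [CPP22] prove multi-pass memory bounds for proper learning of specially constructed Boolean classes. One-pass memory bounds for regression appear in [SSV19, DKS19, OA26], and our hidden-vector problem is a relative of the orthogonal vector problem of [DKS19].

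Several tools are borrowed. Revealing one pointer per round comes from [NW93], the independent beta coefficients from Jacobi matrix models [ES08], and the passage from functional to entropy inequalities from [CC09]. Our sketch is a matrix version of the compressed estimates of quadratic forms in [Ra99, GS19]. We use it as a preconditioner, as sketches are used in [RT08].

## 2 Setup and Preliminaries

**Data Distributions.** Under $\mu\in\{P,Q\}$, we have $X\sim N(0,\Sigma_\mu)$ in $\mathbb R^d$ and $Y=\theta^{*\top}X+\xi$, with independent noise $\xi\sim N(0,1)$. The covariances are unknown and need not commute. The excess target risk is $\mathcal E_Q(\theta)=\|\theta-\theta^*\|_{\Sigma_Q}^2$, where $\|x\|_\Sigma^2\doteq x^\top\Sigma x$. Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order.

**Definition 1.** The class $\mathcal P(r,\kappa)$ consists of the problems with $\|\theta^*\|\le1$ and

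$$\lambda_{d-r}(\Sigma_P)\ge1,\qquad \Sigma_Q\succeq I,\qquad \frac1r\sum_{i>r}\lambda_i(\Sigma_Q)^2\le\kappa^2 .$$

We call $\kappa$ the *tail condition number*. To bound numerical precision we also require $\|\Sigma_P\|,\|\Sigma_Q\|\le n_P$, where $n_P$ is the source sample size.

**Assumption 1.** Throughout, $r\le d/4$, $\kappa\ge2\sqrt{d/r}$, $n_Q\ge C_0d$ for a large constant $C_0$, and $n_P\ge\kappa d\,n_Q/r$.

The condition on $\kappa$ is mild, since $\Sigma_Q=I$ already requires $\kappa\asymp\sqrt{d/r}$.

**Empirical Quantities.** The samples $S_P\sim P^{n_P}$ and $S_Q\sim Q^{n_Q}$ have design matrices $\mathbf X_\mu$ and label vectors $\mathbf y_\mu$. Let $A\doteq\mathbf X_P^\top\mathbf X_P$ and $B_0\doteq\mathbf X_Q^\top\mathbf X_Q$, and let $\hat\theta_\mu$ be the minimum norm least squares estimator on $S_\mu$.

**Definition 2.** A *$(K,M)$-learner* runs $2K$ phases, which alternate between source and target and start with the source. Each phase sees its own entire sample, all earlier checkpoints and a shared random seed. Every phase but the last writes a checkpoint of prescribed length, and the lengths sum to at most $M$ bits. The last phase outputs $\hat\theta$.

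Let $\epsilon^*(K,M)$ be the infimum of the $\epsilon$ for which some $(K,M)$-learner has $\mathcal E_Q(\hat\theta)\le\epsilon$ with probability at least $0.9$ on every problem in $\mathcal P(r,\kappa)$.

Pretraining followed by fine-tuning is the case $K=1$.

**Additional Notation.** We write $\Pi_V$ for the orthogonal projection onto $V$, and $\lesssim$ hides universal constants. We use two standard facts. The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie in $\sqrt p\pm(\sqrt q+t)$ with probability at least $1-2e^{-t^2/2}$ [Ve18]. The Donsker–Varadhan inequality states that

$$\mathbb E_1 f\le \mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log\mathbb E_0e^{f}.\tag{DV}$$

## 3 Procedure

**Key Convex Program.** Let $\beta\doteq2\kappa n_Q$. Obtain $B$ from $B_0$ by lowering every eigenvalue above $\beta$ to $\beta$, and let $\Pi$ project onto the eigenvectors affected. The procedure approximates

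$$\tilde\theta_{PQ}\doteq\arg\min_\theta\ \|\mathbf X_P\theta-\mathbf y_P\|^2+\|\theta-\hat\theta_Q\|_B^2 .$$

The few clipped directions are then estimated from the target alone.

**Sketching the Missing Curvature.** Let $U\in\mathbb R^{d\times r}$ hold orthonormal eigenvectors for the $r$ smallest eigenvalues of $A$. To precondition the program, a source phase needs only the $r\times r$ matrix $\Phi\doteq U^\top BU$. Neither side can compute it alone.

The source side therefore writes $b\le d$ random measurements of each column of $U$. From these, the target side builds an unbiased copy $\hat U$ of $U$. The copy is mostly noise, but the leading effect of that noise on $\hat U^\top B\hat U$ can be subtracted.

> **Algorithm 1: Sketched Mixed-Sample Descent**
>
> **Input:** integers $b,K$ and a shared standard Gaussian matrix $\Gamma\in\mathbb R^{b\times d}$. Set $\theta_{-1}=\theta_0=0$.
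>
> 1. *Source:* write $\Psi=\Gamma U(U^\top\Gamma^\top\Gamma U)^{-1}$.
> 2. *Target:* set $\hat U=\Gamma^\top\Psi$ and $\hat\Phi=\hat U^\top B\hat U-\operatorname{tr}(B)\Psi^\top\Psi$. Write $\tilde\Phi=\hat\Phi+C_1(\beta r/b)I$.
> 3. For $k=0,\dots,K-2$:
>    - *Target:* write $g_k=B(\theta_k-\hat\theta_Q)$.
>    - *Source:* with $G=A+U\tilde\Phi U^\top$, write
>    $$\theta_{k+1}=\theta_k-\eta\,G^{-1}(A\theta_k-\mathbf X_P^\top\mathbf y_P+g_k)+\alpha^2(\theta_k-\theta_{k-1}).$$
> 4. *Target:* output $\hat\theta_{PQ}=\Pi\hat\theta_Q+(I-\Pi)\theta_{K-1}$.

If $b=d$, steps 1 and 2 instead write $U$ and $\tilde\Phi=\Phi$. Otherwise, if $b<C_1r$, they are skipped and $\tilde\Phi=\beta I$. Step 3 is Polyak's heavy-ball method, with

$$\alpha=\frac{6\sqrt\tau-1}{6\sqrt\tau+1},\qquad\eta=\frac{(1+\alpha)^2}{12},\qquad \tau=\begin{cases}C_2\,(1+\kappa\min\{1,r/b\})&b<d,\\ C_2&b=d.\end{cases}$$

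Here $C_1,C_2$ are large constants. Every number is written with $O(\log n_P)$ bits.

## 4 Main Results

**Theorem 1 (Upper bound).** Let $1\le b\le d$. For some $K\lesssim\sqrt\tau\log n_P$, Algorithm 1 is a $(K,M)$-learner with $M\lesssim(br+Kd)\log n_P$. On every problem in $\mathcal P(r,\kappa)$, with probability at least $0.9$,

$$\mathcal E_Q(\hat\theta_{PQ})\lesssim r/n_Q .$$

**Theorem 2 (Lower bound).** There is a universal $c>0$ such that, if $K\log d\le cr$ and $KM\le crd$, then

$$\epsilon^*(K,M)\ \gtrsim\ \frac r{n_Q}\cdot\min\left\{\frac dr,\ \left(\frac{\kappa}{K^3\log d}\,\min\Big\{1,\frac{r^2}{KM}\Big\}\right)^{2/3}\right\}.$$

Without these conditions, $\epsilon^*(K,M)\gtrsim r/n_Q$ always, and $\epsilon^*(K,M)\gtrsim d/n_Q$ whenever $M\le d$.

Together the theorems locate the threshold.

**Corollary 1 (Critical checkpoint size).** Fix $\gamma>0$. Let $d^\gamma\le r\le d^{1-\gamma}$ and $n_P\le d^{O(1)}$, with $d$ large.

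1. For some $K=O(\log d)$ and $M=O(M^\star\log^2d)$, we have $\epsilon^*(K,M)\asymp r/n_Q$.
2. If $M\le M^\star/d^\gamma$ and $K\le d^{\gamma/10}$, then $\epsilon^*(K,M)\ge d^{\gamma/10}\,r/n_Q$.

*Proof.* For the first claim take $b=\min\{\lceil\kappa r\rceil,d\}$, so that $\tau\lesssim1$. For the second, the case $M\le d$ is the last statement of Theorem 2. Otherwise $M\le2\min\{\kappa r^2,rd\}/d^\gamma$, and the conditions of the theorem hold. Since $\kappa\ge d^{\gamma/2}$, the quantity in parentheses is at least $d^{\gamma/5}/\log d$. ∎

**Corollary 2 (No gain without mixing).** If $\kappa\ge d^3$, $K\log d\le cr$ and $KM\le crd$, then $\epsilon^*(K,M)\asymp d/n_Q$. In particular, this holds when each checkpoint has $O(d\log d)$ bits and $K\le c'\sqrt{r/\log d}$ for a small constant $c'$.

*Proof.* We have $r^2/(KM)\ge r/d$ and $K^3\log d\le r^3$, so the quantity in parentheses is at least $(d/r)^2$. The estimator $\hat\theta_Q$ gives the matching upper bound. ∎

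Thus, on this class, the better-of-two guarantee in [DK25] cannot be improved by any procedure with a small state and few switches.

**Adaptivity.** Given any candidate $\theta$, a target phase can return it if $\|\theta-\hat\theta_Q\|^2_{B_0}\le Cd$, and return $\hat\theta_Q$ otherwise. With high probability $B_0\asymp n_Q\Sigma_Q$ and $\|\hat\theta_Q-\theta^*\|^2_{B_0}\lesssim d$. For a large constant $C$, the triangle inequality then bounds the risk of the output by $O(\min\{d/n_Q,\mathcal E_Q(\theta)\})$. This is the target constraint of [HK19, DK25], used as a test. With $\theta=\hat\theta_P$ it gives the better-of-two rate with $K=1$. With $\theta=\hat\theta_{PQ}$ it protects Algorithm 1 from negative transfer when the source follows a different regression function.

## 5 Analysis Overview

Sections 5.1 and 5.2 prove Theorem 1, and Section 5.3 proves Theorem 2. The supporting lemmas and Theorem 4 are proved in the appendices.

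### 5.1 Convergence Analysis

By Assumption 1, with probability at least $0.99$,

$$\tfrac12n_\mu\Sigma_\mu\preceq\mathbf X_\mu^\top\mathbf X_\mu\preceq2n_\mu\Sigma_\mu\qquad\text{for }\mu=P,Q .$$

Fix such designs. Definition 1 implies $\lambda_{2r}(\Sigma_Q)\le\kappa$, and hence

$$\operatorname{rank}\Pi\le2r,\qquad\frac{\beta}{4\kappa}I\preceq B\preceq\beta I,\qquad\|B\|_F^2\le2r\beta^2,\qquad\lambda_{d-r}(A)\ge\frac{\beta d}{4r}\ge\beta.\tag1$$

**Lemma 1.** If $b\ge C_1r$, then with probability at least $0.99$ over $\Gamma$, every unit vector $x$ satisfies

$$|x^\top(\hat\Phi-\Phi)x|\le\tfrac12x^\top\Phi x+C_1\beta r/b .$$

**Theorem 3.** For a suitable $K\lesssim\sqrt\tau\log n_P$, with probability at least $0.97$ over $\Gamma$ and the labels, $\|\theta_{K-1}-\tilde\theta_{PQ}\|_{A+B}\le1$.

*Proof.* By (1), $\Phi\succeq\frac\beta{4\kappa}I$. In each of the three cases for $b$ we therefore have

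$$\tfrac14\Phi\preceq\tilde\Phi\preceq\tau\Phi ,$$

using Lemma 1 when there is a sketch. These bounds leave room for rounding. Indeed, with high probability the matrices in steps 1 and 2 have norm $n_P^{O(1)}$, so $O(\log n_P)$ bits per entry make the error in $\tilde\Phi$ at most $\beta/(16\kappa)$.

Split a vector as $x=x_U+x_\perp$ along the range of $U$. By (1), $\|x_\perp\|_B^2\le\beta\|x_\perp\|^2\le\|x\|_A^2$. The triangle inequality for $\|\cdot\|_B$ now gives

$$\tfrac13(A+U\Phi U^\top)\preceq A+B\preceq3(A+U\Phi U^\top).$$

So the spectrum of $G^{-1}(A+B)$ lies in $[1/(3\tau),12]$. For each eigenvalue $\lambda$, our parameters give $1+\alpha^2-\eta\lambda=2\alpha\cos\phi$ for a real $\phi$.

In a $G$-orthonormal eigenbasis, each coordinate of $\theta_k-\tilde\theta_{PQ}$ thus obeys $e_{k+1}=2\alpha\cos\phi\,e_k-\alpha^2e_{k-1}$, up to rounding. The fundamental solution $\alpha^j\sin((j+1)\phi)/\sin\phi$ has modulus at most $(j+1)\alpha^j$. If rounding perturbs each step by at most $\delta$ in the $G$-norm, then

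$$\|\theta_k-\tilde\theta_{PQ}\|_G\le(2k+1)\alpha^k\|\tilde\theta_{PQ}\|_G+\delta/(1-\alpha)^2 .$$

We have $1-\alpha\gtrsim\tau^{-1/2}$. By (2) below, $\|\tilde\theta_{PQ}\|_G\le n_P^{O(1)}$ with probability at least $0.99$. The iterates therefore stay polynomially bounded, and $\delta$ can be made any inverse power of $n_P$. The claim follows. ∎

### 5.2 Generalization Analysis

**Proof of Theorem 1.** Given the designs, $\tilde\theta_{PQ}=(A+B)^{-1}(\mathbf X_P^\top\mathbf y_P+B\hat\theta_Q)$ is unbiased. Since $B$ and $B_0$ commute and $B\preceq B_0$,

$$\operatorname{Cov}(\tilde\theta_{PQ})=(A+B)^{-1}(A+BB_0^{-1}B)(A+B)^{-1}\preceq(A+B)^{-1}.\tag2$$

Using (1),

$$\mathbb E\|\tilde\theta_{PQ}-\theta^*\|_B^2\le d-\operatorname{tr}\big(A(A+B)^{-1}\big)\le\sum_{i=1}^d\frac{\beta}{\lambda_i(A)+\beta}\le5r .$$

Also $\mathbb E\|\Pi(\hat\theta_Q-\theta^*)\|_{B_0}^2=\operatorname{rank}\Pi\le2r$. As $B$ and $B_0$ agree on the kernel of $\Pi$,

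$$\tfrac12n_Q\,\mathcal E_Q(\hat\theta_{PQ})\le\|\Pi(\hat\theta_Q-\theta^*)\|_{B_0}^2+\|\theta_{K-1}-\theta^*\|_B^2 .$$

Markov's inequality and Theorem 3 give the risk bound. The checkpoints contain $O(br+Kd)$ numbers. ∎

### 5.3 Lower Bound Analysis

The last two claims of Theorem 2 are elementary.

**Lemma 2.** We always have $\epsilon^*(K,M)\gtrsim r/n_Q$. If $M\le d$, then $\epsilon^*(K,M)\gtrsim d/n_Q$.

For the main claim we reduce from the following problem.

**Definition 3 (Hidden-vector problem).** Let $m\ge2r$ and $D\ge r$ be integers, and let $v=200KD/r$. Under the reference law $\mathbb P_0$:

- $u$ is a uniform unit vector in $\mathbb R^m$.
- $V$ and $W$ are independent uniform $r$-dimensional subspaces of $u^\perp$.
- $h=\ell u+w$, where $\ell\ge0$ with $\ell^2\sim\chi_D^2$, and $w\sim N(0,v\Pi_W)$, are drawn independently.
- $\omega$ is a seed independent of all the above.

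The source side receives $V$. The target side receives $h$ and the subspace $W\oplus\mathbb Ru$. Both see $\omega$. They run $2K$ phases with $M$ bits as in Definition 2, and output $\hat u$ with $\|\hat u\|\le1$.

**Theorem 4.** For every protocol, and every law $\mathbb P_1$ of $(u,V,W,h,\omega)$ with $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\Delta$,

$$\mathbb P_1\big(|\langle\hat u,u\rangle|>\tfrac12\big)\lesssim K\left(\frac M{rm}+\frac{\Delta+1}r\right).$$

The tolerance for large $\Delta$ is essential, because the law produced by regression need not be close to $\mathbb P_0$ in total variation.

We next construct a regression parameter whose projection imitates $w$. Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $\Pi_W$ restricted to $V$, with right singular vectors $e_j\in V$. For an integer $2\le k<r$ and independent standard normals $\xi_j$, let

$$\vartheta\doteq\sqrt{v-1}\sum_{j\le r-k}\frac{\xi_j}{\sigma_j}\,e_j .$$

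**Lemma 3.** $\mathbb E\|\vartheta\|^2\le vrm/(k-1)$.

**Proof of Theorem 2.** Choose a small constant $c_0$, and then $c,c_1$ small in terms of $c_0$. Let $L$ be $c_1$ times the minimum in the theorem. By Lemma 2 we may assume that $L$ exceeds a large constant. Set

$$D=\lfloor Lr\rfloor,\qquad\Lambda=\frac\kappa{3\sqrt L},\qquad m=\max\Big\{2r,\Big\lceil\frac{KM}{c_0r}\Big\rceil\Big\},\qquad k=\Big\lfloor\frac{c_0r}{K\log v}\Big\rfloor .$$

The hypotheses give $D,m\le d/2$, $\Lambda\ge1$, $\log v\lesssim\log d$ and $2\le k<r$. They also give $m\min\{1,r^2/(KM)\}\lesssim r/c_0$. By Lemma 3 and the definition of $L$,

$$\frac{\mathbb E\|\vartheta\|^2}{\Lambda}\lesssim\frac{K^2L^{3/2}m\log d}{c_0\kappa}\lesssim\frac{c_1^{3/2}\,r}{c_0^2K},\qquad\text{so that}\qquad\frac{\mathbb E\|\vartheta\|^2}{\Lambda}\le\frac{c_0r}K.\tag3$$

Suppose some $(K,M)$-learner has risk at most $D/(1000n_Q)$ with probability $0.9$ on the whole class. We use it to find $u$.

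*Step 1: the law $\mathbb P_1$.* View $\mathbb R^m$ as a subspace of $\mathbb R^d$. Draw $u,V,W,\ell$ as under $\mathbb P_0$, and draw $\vartheta$ as above. With independent $w_0\sim N(0,\Pi_W)$ and $z_0\sim N(0,I_d)$, put

$$h=\Pi_W\vartheta+w_0+\ell u,\qquad z=\vartheta/\sqrt\Lambda+z_0 .$$

The seed $\omega$ consists of $z$, an independent Haar orthogonal matrix $O\in\mathbb R^{d\times d}$, and independent randomness for the simulation below. Under $\mathbb P_0$ we take the same seed with $z=z_0$.

Given $(u,V,W)$, the vector $\Pi_Wh$ is Gaussian, with variance $v$ in $r-k$ directions and variance $1$ in the other $k$. The chain rule, convexity of KL and (3) give

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac k2\log v+\frac{\mathbb E\|\vartheta\|^2}{2\Lambda}\le\frac{c_0r}K.\tag4$$

*Step 2: the regression problem.* Fix a subspace $W'\perp\mathbb R^m$ of dimension $D-1$, and let $\mathcal T=W\oplus\mathbb Ru\oplus W'$. Define

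$$\Sigma_P=I-\Pi_{OV},\qquad\Sigma_Q=I+\Lambda\Pi_{O\mathcal T},\qquad\theta^*=\frac{O\vartheta}{3\sqrt{\Lambda n_Q}} .$$

We have $\sum_{i>r}\lambda_i(\Sigma_Q)^2\le4D\Lambda^2+d\le r\kappa^2$ and $\|\Sigma_Q\|\le\kappa\le n_P$. By (3), $\|\theta^*\|\le1$ with probability at least $0.99$. On that event the problem lies in $\mathcal P(r,\kappa)$.

*Step 3: the noise is isotropic.* Condition on $(OV,OW,O\mathcal T,O\vartheta,Ow_0)$. Every rotation of the $D$-dimensional space $O(\mathbb Ru\oplus W')$ fixes these objects, because this space is orthogonal to $OV$ and $OW$. The joint law is rotation invariant, so $Ou$ is conditionally uniform on the unit sphere of this space. Hence $\ell\,Ou$ is a standard Gaussian vector in it.

Since $\Pi_{\mathcal T}\vartheta=\Pi_W\vartheta$, it follows that, given the regression problem,

$$Oh\sim N(O\Pi_{\mathcal T}\vartheta,\ \Pi_{O\mathcal T})\qquad\text{and}\qquad Oz\sim N(O\vartheta/\sqrt\Lambda,\ I)$$

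independently. Therefore

$$\bar\theta\doteq\frac{\Sigma_Q^{-1}O(\sqrt\Lambda\,h+z)}{3\sqrt{n_Q}}\sim N\Big(\theta^*,\ \frac{\Sigma_Q^{-1}}{9n_Q}\Big).$$

*Step 4: simulating the samples.* The source side knows $\Sigma_P$. Its labels are pure noise, since $\theta^*\in OV$, so it can generate $S_P$.

The target side knows $\Sigma_Q$ and $\bar\theta$. It draws a standard Gaussian matrix $\mathbf N\in\mathbb R^{n_Q\times d}$, which has norm at most $3\sqrt{n_Q}$ with probability at least $0.99$. On this event it sets

$$\mathbf X_Q=\mathbf N\Sigma_Q^{1/2},\qquad\mathbf y_Q=\mathbf X_Q\bar\theta+N\big(0,\ I-\mathbf N\mathbf N^\top/(9n_Q)\big).$$

Given the problem and the design, $\mathbf y_Q\sim N(\mathbf X_Q\theta^*,I)$, as required.

*Step 5: recovering $u$.* The two sides run the learner. From its output $\hat\theta$, the target side computes

$$x\doteq h-3\sqrt{\Lambda n_Q}\,\Pi_{\mathcal T}O^\top\hat\theta=\ell u+w_0+e,\qquad\|e\|^2\le9n_Q\,\mathcal E_Q(\hat\theta).$$

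If the learner succeeds, then $\|e\|\le0.1\sqrt D$. As $L$ is large, $\|w_0\|\le0.1\sqrt D$ and $\ell\ge0.9\sqrt D$ with probability at least $0.99$. Let $\hat u$ be the projection of $x/\|x\|$ onto $\mathbb R^m$. Then $\langle\hat u,u\rangle\ge7/11$ with probability at least $0.8$.

By Theorem 4, (4) and the choice of $m$, this probability is $O(c_0)$, a contradiction. Hence $\epsilon^*(K,M)\ge D/(1000n_Q)$. ∎

**Remark 1.** The lower bound also holds with a full-rank source covariance, as assumed in [DK25]. Add $10^{-4}n_P^{-1}\Pi_{OV}$ to $\Sigma_P$. By Pinsker's inequality, simulating the source labels as pure noise then costs at most $0.01$ in total variation.

## 6 Conclusion

Under Gaussian covariate shift, a learner that alternates a subpolynomial number of times needs $d+\min\{\kappa r^2,rd\}$ bits to match joint training, up to subpolynomial factors, and this many suffice. Below that size, repeated mixing of source and target data is necessary for every algorithm.

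Two questions remain open. First, the dependence on $K$ is not tight. In the intermediate range $M\ge r^2$, up to logarithms, Theorem 1 needs $K^2M\gtrsim\kappa r^2$ together with $M\gtrsim Kd$, while Theorem 2 only forces $K^4M\gtrsim\kappa r^2$. Second, our threshold is tight in terms of the tail condition number, and we have not determined it in terms of the ordinary condition number.

## References

[AS15] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[B+26] C. Baek et al. The finetuner's fallacy: when to pretrain with your finetuning data. arXiv:2603.16177.

[BS60] H. Busemann and E. G. Straus. Area and normality. Pacific J. Math. 10, 1960.

[CC09] E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. Geom. Funct. Anal. 19, 2009.

[CPP22] X. Chen, C. Papadimitriou and B. Peng. Memory bounds for continual learning. FOCS, 2022.

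[DK25] Y. Deng and S. Kpotufe. Mixed-Sample SGD: an end-to-end analysis of supervised transfer learning. arXiv:2507.04194.

[DKS19] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

[ES08] A. Edelman and B. Sutton. The beta-Jacobi matrix model, the CS decomposition, and generalized singular value problems. Found. Comput. Math. 8, 2008.

[Ga07] R. J. Gardner. The dual Brunn–Minkowski theory for bounded Borel sets: dual affine quermassintegrals and inequalities. Adv. Math. 216, 2007.

[Gr91] E. Grinberg. Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies. Math. Ann. 291, 1991.

[GS19] D. Gosset and J. Smolin. A compressed classical description of quantum states. TQC, 2019.

[HK19] S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. NeurIPS, 2019.

[HK24] S. Hanneke and S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.

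[KL26] S. Kotha and P. Liang. Replaying pre-training data improves fine-tuning. arXiv:2603.04964.

[LWB25] H. Li, J. Wu and V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039.

[NW93] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput. 22, 1993.

[OA26] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[Ra99] R. Raz. Exponential separation of quantum and classical communication complexity. STOC, 1999.

[RT08] V. Rokhlin and M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. PNAS 105, 2008.

[SSV19] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

[Ve18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[ZBGS22] X. Zhang, J. Blanchet, S. Ghosh and M. Squillante. A class of geometric structures in transfer learning: minimax bounds and optimality. AISTATS, 2022.

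## A Missing Proofs in Section 5

**Proof of Lemma 1.** Let $R=(U^\top\Gamma^\top\Gamma U)^{1/2}$, $\Pi_\perp=I-UU^\top$ and $B_\perp=\Pi_\perp B\Pi_\perp$. Then $\Psi^\top\Psi=R^{-2}$ and $U^\top\hat U=I$. The matrix $\Gamma UR^{-1}$ has orthonormal columns, and $\Gamma U$ is independent of $\Gamma\Pi_\perp$. We may therefore write

$$\hat U=U+\Pi_\perp\mathbf NR^{-1},$$

where $\mathbf N\in\mathbb R^{d\times r}$ is standard Gaussian and independent of $R$. For a unit vector $x$ and $x'=R^{-1}x$,

$$x^\top(\hat\Phi-\Phi)x=2x^\top U^\top B\Pi_\perp\mathbf Nx'+x'^\top\big(\mathbf N^\top B_\perp\mathbf N-\operatorname{tr}(B_\perp)I\big)x'-\operatorname{tr}(\Phi)\|x'\|^2 .$$

The following three bounds hold together with probability at least $0.99$.

- $\|R^{-1}\|^2\le4/b$, since $\Gamma U$ is a $b\times r$ Gaussian matrix and $b\ge C_1r$.
- $\|\Phi^{-1/2}U^\top B\Pi_\perp\mathbf N\|\lesssim\sqrt{\beta r}$, since the factor multiplying $\mathbf N$ has $r$ rows and norm at most $\sqrt\beta$.
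- $\|\mathbf N^\top B_\perp\mathbf N-\operatorname{tr}(B_\perp)I\|\lesssim\sqrt r\,\|B\|_F+r\|B\|\lesssim\beta r$.

For the third bound, the Hanson–Wright inequality [Ve18] bounds the quadratic form at a fixed unit vector by $O(\sqrt t\|B\|_F+t\|B\|)$ with probability $1-2e^{-t}$. Take $t\asymp r$ and a union bound over a $1/4$-net of $9^r$ points.

The first term of the expansion is thus $O(\|x\|_\Phi\sqrt{\beta r/b})$, which is at most $\frac12\|x\|_\Phi^2+O(\beta r/b)$. The other two terms are $O(\beta r/b)$. ∎

**Proof of Lemma 2.** Take $\Sigma_Q=I$. For the first claim, fix an $r$-dimensional $V$, let $\Sigma_P=I-\Pi_V$ and draw $\theta^*\sim N(0,\Pi_V/n_Q)$. For the second, let $\Sigma_P=I$ and draw $\theta^*\sim N(0,I/n_Q)$. Let $j\in\{r,d\}$ be the dimension of the prior. In both cases $\|\theta^*\|\le1$ and $\|B_0\|\le2n_Q$ with probability at least $0.98$.

Given $S_Q$ with $\|B_0\|\le2n_Q$, the posterior is Gaussian with variance at least $1/(3n_Q)$ in each of its $j$ directions. For a small constant $c'$, every ball of squared radius $c'j/n_Q$ then has posterior mass at most $4^{-j}$.

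In the first case the output is independent of $\theta^*$ given $S_Q$. In the second it takes at most $2^d$ values given $S_Q$ and the seed. Either way, the risk is below $c'j/n_Q$ with conditional probability at most $1/2$. ∎

**Proof of Lemma 3.** Let $V'$ be a uniform $(r-k)$-dimensional subspace of $V$. The singular values of $\Pi_W$ restricted to $V'$ satisfy $\sigma_j'\le\sigma_j$. Represent $V'$ as the column span of an $(m-1)\times(r-k)$ standard Gaussian matrix. Let $\mathbf N_1$ be its $r$ rows along $W$, and $\mathbf N_2$ the remaining rows. Then

$$\sum_j(\sigma_j')^{-2}=\operatorname{tr}\big[(\mathbf N_1^\top\mathbf N_1)^{-1}(\mathbf N_1^\top\mathbf N_1+\mathbf N_2^\top\mathbf N_2)\big].$$

The inverse Wishart mean is $\mathbb E(\mathbf N_1^\top\mathbf N_1)^{-1}=I/(k-1)$. The expectation of the sum is therefore $(r-k)\big(1+\frac{m-1-r}{k-1}\big)\le\frac{rm}{k-1}$. ∎

## B Proof of Theorem 4

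We compare the protocol with the Lanczos process of the two subspaces, revealing one Lanczos vector per phase. Lemma 5 describes what these vectors say about $u$. Lemma 6 shows that the checkpoints add little.

### B.1 Technical Lemmas

Let $1\le s<p$. Let $\nu$ be the uniform law on $s$-dimensional subspaces of $\mathbb R^p$, and let $\nu_x$ be the uniform law on those containing the unit vector $x$. The Busemann–Straus–Grinberg inequality ([BS60, Gr91]; for bounded Borel sets $\mathcal C\subset\mathbb R^p$, see [Ga07]) states that

$$\int\left(\frac{\operatorname{vol}_s(\mathcal C\cap E)}{\operatorname{vol}_s(\mathbb B^s)}\right)^{p}d\nu(E)\le\left(\frac{\operatorname{vol}_p(\mathcal C)}{\operatorname{vol}_p(\mathbb B^p)}\right)^{s},$$

where $\mathbb B^j$ is the unit ball of $\mathbb R^j$. For a bounded $f\ge0$ on the sphere, let $\mathcal Rf(E)$ be its average over the unit sphere of $E$. Taking $\mathcal C$ to be the star-shaped set with radial function $f^{1/s}$ gives

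$$\|\mathcal Rf\|_{L^p(\nu)}\le\|f\|_{L^{p/s}},\tag5$$

where the sphere carries its uniform probability measure.

In the next lemma, $\mathrm{kl}(x)$ and $\mathrm{kl}(E)$ denote KL divergences from the uniform laws. Likewise $\mathrm{kl}(x\mid E)$ is the mean divergence of the conditional law of $x$ from the uniform law on the sphere of $E$.

**Lemma 4.** The following hold whenever their right sides are finite.

(i) If $E$ is a random $s$-dimensional subspace and $x\in E$ is a random unit vector, then

$$s\,\mathrm{kl}(x)\le p\,\mathrm{kl}(x\mid E)+\mathrm{kl}(E).$$

(ii) If $\mathcal A$ is a fixed measurable set of subspaces and $x$ is a random unit vector, then

$$(p-1)\,\mathbb E\log\frac{\nu_x(\mathcal A)}{\nu(\mathcal A)}\le(p-s)\,\mathrm{kl}(x)+\mathbb E\log\frac1{\nu_x(\mathcal A)} .$$

*Proof.* (i) Finiteness of the right side implies that $x$ has a density $\varphi$. Let $f=\min\{\varphi,N\}^{s/p}$, so that $\|f\|_{p/s}\le1$. Applying (DV) twice and then (5),

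$$p\,\mathbb E\log f(x)\le p\,\mathrm{kl}(x\mid E)+\mathbb E\log(\mathcal Rf(E))^p\le p\,\mathrm{kl}(x\mid E)+\mathrm{kl}(E).$$

The left side tends to $s\,\mathrm{kl}(x)$ as $N\to\infty$.

(ii) By Hölder's inequality and (5),

$$\int f(x)\,\nu_x(\mathcal A)\,dx=\int_{\mathcal A}\mathcal Rf\,d\nu\le\nu(\mathcal A)^{(p-1)/p}\|f\|_{p/s}.$$

By duality, $\int\nu_x(\mathcal A)^{p/(p-s)}dx\le\nu(\mathcal A)^{(p-1)/(p-s)}$. Now (DV) gives

$$p\,\mathbb E\log\nu_x(\mathcal A)\le(p-s)\,\mathrm{kl}(x)+(p-1)\log\nu(\mathcal A),$$

which rearranges to the claim. ∎

**The Lanczos process.** Number the phases $t=0,\dots,T$, where $T=2K-1$. We may assume $T\le r/20$, since Theorem 4 is otherwise trivial. Let $J_t$ be the input available in phase $t$. Let $F_t=V^\perp$ for even $t$, and $F_t=W\oplus\mathbb Ru$ for odd $t$. Both subspaces contain $u$.

Set $q_1=h/\|h\|$. For $t\ge1$, let $q_{t+1}$ be the normalized component of $\Pi_{F_{t+1}}q_t$ orthogonal to $q_t$. Define

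$$Z_t=\operatorname{span}(q_1,\dots,q_t),\qquad E_t=F_t\cap Z_t^\perp,\qquad\rho_t=\|\Pi_{Z_t^\perp}u\|^2,\qquad u_t=\Pi_{Z_t^\perp}u/\sqrt{\rho_t}.$$

The revealed history starts with $H_0=\omega$. Then $H_1$ adds $h$ and $\langle q_1,u\rangle$, and for $t\ge1$, $H_{t+1}$ adds $\Pi_{F_{t+1}}q_t$ and $\langle q_{t+1},u\rangle$. In every case $H_{t+1}$ is a function of $(u,J_{t+1},H_t)$.

Finally, let $s_{2j}=m-r-j$ and $s_{2j+1}=r-j$. These satisfy

$$s_t+s_{t+1}=m-t,\qquad s_{t+2}=s_t-1,\qquad s_t\ge r/2\quad(t\le T+1).$$

**Lemma 5.** Under $\mathbb P_0$, the following hold for $0\le t\le T$.

(a) Almost surely $q_1,\dots,q_t$ are orthonormal, $\dim E_t=s_t$, $u_t\in E_t$ and $F_t=(F_t\cap Z_t)\oplus E_t$. The first summand is determined by $H_t$.

(b) Given $(u,H_t)$, the two inputs are independent, and $E_t$ is uniform among the $s_t$-dimensional subspaces of $Z_t^\perp$ containing $u_t$. Given $H_t$, the vector $u_t$ is uniform on the sphere of $Z_t^\perp$.

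(c) We have $\rho_t^{-1}=1+\sum_{j=1}^t\zeta_1\cdots\zeta_j$ for independent variables $\zeta_j$. They are ratios of independent chi-squares: $\zeta_1\sim\chi_D^2/(v\chi_r^2)$, and $\zeta_j\sim\chi^2_{s_{j-1}}/\chi^2_{s_j}$ for $j\ge2$.

*Proof.* We first show that (a) implies (b). The inputs are independent given $(u,H_0)$. Each addition to the history is a function of one input and of variables already conditioned on, so independence persists. The same reasoning shows that the addition leaves the conditional law of the other input unchanged.

Next, $\mathbb P_0$ is invariant under simultaneous rotation of $(u,V,W,h)$, and a rotation fixing $Z_t$ pointwise fixes $H_t$. Such rotations act transitively on the sphere of $Z_t^\perp$. Those that also fix $u$ act transitively on the possible values of $E_t$. This proves (b).

Claims (a) and (c) are immediate for $t=0,1$, with $\zeta_1=\ell^2/\|w\|^2$. Suppose the lemma holds up to some $t\ge1$, and condition on $(u,H_t)$. Then $E_{t-1}$ is still uniform among the subspaces through $u_{t-1}$. Since $F_{t+1}=F_{t-1}$ and $q_t\perp Z_{t-1}$, we have $\Pi_{F_{t+1}}q_t=\Pi_{E_{t-1}}q_t$.

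Write $u_{t-1}=c_tq_t+\bar c_tu_t$ with $c_t^2+\bar c_t^2=1$, and let $e=\bar c_tq_t-c_tu_t$. The subspace $E_{t-1}\cap u_{t-1}^\perp$ is uniform of dimension $s_{t+1}$ in a space of dimension $s_t+s_{t+1}$ that contains $e$. The projection of $e$ onto it is therefore

$$\psi e+\sqrt{\psi(1-\psi)}\,e',\qquad\psi\sim\mathrm{Beta}(s_{t+1}/2,\ s_t/2),$$

for a unit vector $e'$ orthogonal to $Z_t$ and $u_t$. Since $q_t=c_tu_{t-1}+\bar c_te$, it follows that

$$q_{t+1}\ \propto\ c_t\sqrt{1-\psi}\,u_t+\sqrt\psi\,e' .$$

Thus $q_{t+1}\perp Z_t$ and $\rho_{t+1}>0$ almost surely. A vector of $E_{t-1}$ is orthogonal to $q_t$ exactly when it is orthogonal to $\Pi_{E_{t-1}}q_t$, and it is then orthogonal to $q_{t+1}$ as well. So $E_{t-1}=\mathbb R\,\Pi_{E_{t-1}}q_t\oplus E_{t+1}$, which gives (a).

Put $\zeta_{t+1}=(1-\psi)/\psi$, whose conditional law does not depend on the past. The last display gives $c_{t+1}^2/\bar c_{t+1}^2=c_t^2\zeta_{t+1}$. Using $\rho_t=\bar c_t^2\rho_{t-1}$,

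$$\frac1{\rho_{t+1}}-\frac1{\rho_t}=\frac{c_t^2\zeta_{t+1}}{\rho_t}=\zeta_{t+1}\Big(\frac1{\rho_t}-\frac1{\rho_{t-1}}\Big).$$

This gives (c). ∎

By (a), once $H_t$ is fixed, $J_t$ and $E_t$ determine each other, as do $u$ and $u_t$. By (b), under $\mathbb P_0$ and given $H_t$, the subspace $E_t$ is uniform and $u_t$ is uniform on its sphere.

Let $\pi_t$ denote the checkpoints written in phases $0,\dots,t$, with $\pi_{-1}$ empty. We measure the extra knowledge of phase $t$ by

$$a_t\doteq\mathbb E_1\,\mathrm{KL}\big(\mathbb P_1(u\mid J_t,H_t,\pi_{t-1})\ \big\|\ \mathbb P_0(u\mid J_t,H_t)\big).$$

**Lemma 6.** We have $a_0\le\Delta$, and for $0\le t<T$,

$$s_{t+2}\,a_{t+1}\le s_{t+1}\,a_t+M+m\Delta .$$

*Proof.* Write $\mathcal D(X\mid Y)=\mathbb E_1\mathrm{KL}(\mathbb P_1(X\mid Y)\,\|\,\mathbb P_0(X\mid Y))$. By the chain rule this is at most $\Delta$ for any $X,Y$. In particular $a_0\le\Delta$. With $\mathsf I$ denoting mutual information under $\mathbb P_1$, we have

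$$\mathbb E_1\,\mathrm{KL}\big(\mathbb P_1(X\mid Y,\pi_t)\,\|\,\mathbb P_0(X\mid Y)\big)=\mathcal D(X\mid Y)+\mathsf I(X;\pi_t\mid Y)\le\Delta+M.\tag6$$

Fix $t$. We work in $Z_t^\perp$, with $p=m-t$ and $s=s_t$. Let

$$a'\doteq\mathbb E_1\,\mathrm{KL}\big(\mathbb P_1(u_t\mid H_t,\pi_t)\,\|\,\mathbb P_0(u_t\mid H_t)\big).$$

*From the writer to the public.* Apply Lemma 4(i) to the law of $(E_t,u_t)$ given $(H_t,\pi_t)$ under $\mathbb P_1$, and average. The newest checkpoint is a function of $(J_t,H_t,\pi_{t-1})$, so the conditional term equals $a_t$. The subspace term is bounded by (6). Hence

$$s\,a'\le p\,a_t+M+\Delta.\tag7$$

*From the public to the reader.* The history $H_{t+1}$ contains $H_t$ and is a function of $(u,J_{t+1},H_t)$. The chain rule and the identity in (6) therefore give

$$a_{t+1}\le\mathcal D(u\mid J_{t+1},H_t)+\mathsf I(u;\pi_t\mid J_{t+1},H_t).$$

Fix $H_t$. Call an input *consistent* with a transcript $\pi$ if it produces its own side's checkpoints in $\pi$ when shown those of the other side. Let $\mathcal A_\pi$ be the set of values of $E_t$ consistent with $\pi$. This set does not depend on $J_{t+1}$.

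For fixed $J_{t+1}$, the sets $\mathcal A_\pi$ with $\pi$ consistent with $J_{t+1}$ partition the $s$-dimensional subspaces of $Z_t^\perp$. So $\pi\mapsto\nu(\mathcal A_\pi)$ is a probability distribution on these transcripts, and it does not depend on $u$. Using it as the reference distribution for mutual information,

$$\mathsf I(u;\pi_t\mid J_{t+1},H_t)\le\mathbb E_1\log\frac{\mathbb P_1(\pi_t\mid u,J_{t+1},H_t)}{\nu(\mathcal A_{\pi_t})}.$$

By Lemma 5(b), $\mathbb P_0(\pi_t\mid u,J_{t+1},H_t)=\nu_{u_t}(\mathcal A_{\pi_t})$. Since $\mathcal D(u\mid J_{t+1},H_t)+\mathcal D(\pi_t\mid u,J_{t+1},H_t)\le\Delta$, we obtain

$$a_{t+1}\le\Delta+\mathbb E_1\log\frac{\nu_{u_t}(\mathcal A_{\pi_t})}{\nu(\mathcal A_{\pi_t})}.$$

Moreover, $\mathbb E_1\log(1/\nu_{u_t}(\mathcal A_{\pi_t}))$ is a conditional entropy of $\pi_t$ plus $\mathcal D(\pi_t\mid u,J_{t+1},H_t)$, so it is at most $M+\Delta$. Applying Lemma 4(ii) given $(H_t,\pi_t)$ and averaging,

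$$a_{t+1}\le\Delta+\frac{(p-s)\,a'+M+\Delta}{p-1}.\tag8$$

*Combining the steps.* Substitute (7) into (8) and use $\frac p{(p-1)s}\le\frac1{s-1}$. This gives

$$a_{t+1}\le\Delta+\frac{(p-s)\,a_t+M+\Delta}{s-1}.$$

The claim follows, since $p-s=s_{t+1}$, $s-1=s_{t+2}$ and $s\le m$. ∎

### B.2 Proof of Theorem 4

We bound the two terms in

$$|\langle\hat u,u\rangle|\le|\langle\hat u,u_T\rangle|+\sqrt{1-\rho_T}.$$

*The unrevealed part.* Summing Lemma 6 gives $s_{T+1}a_T\le2K(M+m\Delta)$. Since $T$ is odd, $s_T\ge r/2$ and $s_{T+1}\ge m/4$. Hence

$$\frac{a_T}{s_T}\le16K\Big(\frac M{rm}+\frac\Delta r\Big).$$

The output $\hat u$ is a function of $(J_T,H_T,\pi_{T-1})$. If $x$ is uniform on the sphere of an $s$-dimensional space and $\hat u$ is fixed, the even moments of $\sqrt s\langle\hat u,x\rangle$ are at most those of a standard normal. So $\mathbb E\exp(s\langle\hat u,x\rangle^2/4)\le\sqrt2$, and (DV) gives $\mathbb E_1\langle\hat u,u_T\rangle^2\le4(a_T+1)/s_T$. By Markov's inequality,

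$$\mathbb P_1\big(|\langle\hat u,u_T\rangle|>\tfrac14\big)\lesssim K\Big(\frac M{rm}+\frac{\Delta+1}r\Big).\tag9$$

*The revealed part.* By Lemma 5(c),

$$\zeta_1\cdots\zeta_t=\frac D{v\,s_t}\,f_1\cdots f_t ,$$

where under $\mathbb P_0$ the $f_j$ are independent, each of the form $(\chi_a^2/a)/(\chi_b^2/b)$ with $a,b\ge r/2$. For an integer $1\le n\le r/8$,

$$\mathbb E_0f_j^{\,n}=\prod_{i=0}^{n-1}\Big(1+\frac{2i}a\Big)\prod_{i=1}^{n}\Big(1-\frac{2i}b\Big)^{-1}\le e^{10n^2/r}.$$

Take $n=\lfloor r/(20T)\rfloor$. Let $\mathcal B$ be the event that $f_1\cdots f_t>3$ for some $t\le T$. The process $(f_1\cdots f_t)^ne^{-10tn^2/r}$ is a nonnegative supermartingale, so the maximal inequality gives $\mathbb P_0(\mathcal B)\le e^{-n/2}$. Applying (DV) to $\frac n2\mathbf 1_{\mathcal B}$,

$$\mathbb P_1(\mathcal B)\le\frac{2(\Delta+\log2)}n\lesssim\frac{K(\Delta+1)}r.\tag{10}$$

Outside $\mathcal B$, the choice $v=200KD/r$ gives

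$$1-\rho_T\le\rho_T^{-1}-1\le\frac{6TD}{vr}\le\frac1{16}.$$

So $|\langle\hat u,u\rangle|\le1/2$ outside the events in (9) and (10), which proves the theorem. ∎
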